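# Influential Groups without Submodularity: Asymptotically Optimal Guarantees for Coarse-Grained Diffusion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Advertisers often target whole groups of people. In the coarse-grained group diffusion model (CGD) of Eftekhar, Ganjali and Koudas, the task is to choose $l$ groups that maximize the number of adopters after $t$ iterations. Their main theorem states that this objective is submodular, so that greedy selection is a $(1-1/e)$-approximation on all inputs.

In this paper, we correct that theorem and go beyond it. We (1) show that the objective is neither monotone nor submodular, and that no constant ratio is achievable on all inputs unless P = NP. We (2) give an algorithm with ratio $(1-1/e)\max\{1-a,c_t\}$ on all inputs, where $a$ is the largest transmission coefficient between two groups and $c_t\sim2/t$. We (3) prove that, unless P = NP, both terms are optimal including their leading constants, the first as $a\to1$ and the second as $t\to\infty$. Finally, we (4) give a faster algorithm that exceeds $1-1/e$ when groups are disjoint and the activation probability is at most $1/4$. On subcritical networks with bounded overlap, its ratio tends to $1$ as the initially convinced fractions tend to $0$. Its run time does not depend on $l$.

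**Keywords:** Influential Groups, Group Diffusion, Approximation Algorithms, Hardness of Approximation

## 1. INTRODUCTION

Choosing the first adopters of an innovation is a central problem in the study of social networks [10]. Many media, however, reach an audience and cannot be aimed at a particular person. Eftekhar, Ganjali and Koudas [6] therefore asked for the most influential groups. Their CGD model stores one number per group, the fraction of its members who are active. In each iteration, the newly active fraction of a group convinces part of the inactive fraction of each neighboring group.

Theorem 5 and Corollary 2 of [6] assert that the final influence in CGD is submodular and that the greedy algorithm *topcgd* has ratio $1-1/e$. The proof assumes that the effects of different seeds add up, subject to a cap of $1$. In fact, the outcome also depends on when the effects arrive.

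**Example 1.** Take groups $g_1=\{v_1\}$, $g_2=\{v_2,v_3\}$ and $g_3=\{v_4\}$. The edges $v_1v_2$ and $v_1v_3$ have weight $1$, and $v_2v_4$ and $v_3v_4$ have weight $1/2$. Let the activation probability be $1$, let $t\ge2$, and let targeting a group convince one of its members.

If we target only $g_1$, each group becomes fully active in turn, and the final influence is $4$. If we also target $g_2$, that group becomes active in two halves. The first half convinces half of $g_3$, and the second convinces half of the remainder. The influence falls to $15/4$.

Thus adding $g_2$ to $\{g_1\}$ gains $-1/4$, whereas adding it to $\{g_1,g_3\}$ gains $0$. Monotonicity and submodularity both fail.

Two questions follow. What can be guaranteed on every network? And when can $1-1/e$ be exceeded?

**Contributions and overview.** Let $p$ be the activation probability and $a$ the largest transmission coefficient between groups (Section 3.1). Define
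$$c_0=1,\qquad c_{i+1}=1-e^{-c_i}.$$

Our first algorithm, *topsmooth*, has ratio
$$(1-1/e)\max\{1-a,\;c_t\}$$
on every input (Section 4). Since $a\le p/(1-p)$, the ratio is bounded below by a constant for each $p<1/2$, whatever the overlap between groups and the number of iterations. The bound tends to $1-1/e$ as $p\to0$.

Both terms are asymptotically optimal (Section 3). For every $\varepsilon>0$, improving them by a factor $1+\varepsilon$ is NP-hard: for the first term when $a$ is close to $1$ and $t$ is large, and for the second when $t$ is large. This holds even if everyone belongs to at most two groups. An improvement of $1-1/e$ on all inputs is therefore impossible unless P = NP.

Our second algorithm, *toplin*, improves on both the ratio and the run time stated in [6] for a natural class of inputs (Section 5). For disjoint groups and $p<1$, its ratio is
$$\frac{(1-p)^2}{1-p/2+p^2/12}.$$
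This exceeds $1-1/e$ for all $p\le1/4$, and exceeds $0.708$ at $p=0.2$. We also prove a bound for overlapping groups when the coefficients entering each group sum to less than $1$. The algorithm makes $t$ passes over the group graph in total.

Our results concern the worst case, and we report no experiments.

## 2. BACKGROUND

**Diffusion models.** Influence is monotone and submodular in the independent cascade and linear threshold models [10]. For a monotone submodular function that vanishes on the empty set, greedy selection of $l$ elements attains at least $1-1/e$ times the optimum [14]. Timing is known to break submodularity in other settings, such as epidemics on temporal networks [7]. In CGD it does so on a static network.

**The most influential groups problem.** The closest work is [6]. Group-level promotion has since been studied in other models, for example in geo-social networks [17]. We know of no later approximation guarantee or approximation hardness result for CGD itself. Our reduction uses the following theorem of Feige [8]. For every $\eta>0$, given subsets of a universe $U$ and an integer $l$, it is NP-hard to distinguish these cases:

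- **YES:** some $l$ sets cover $U$.
- **NO:** any $l$ sets cover at most $(1-1/e+\eta)|U|$ elements.

**Performance improvements.** Reverse sampling [3] has led to $(1-1/e-\varepsilon)$-approximations for independent cascades in nearly linear time for every budget [15, 18]. Spaeh et al. [16] accelerate greedy selection in general submodular models. These results need a submodular objective, so by Example 1 they do not apply to CGD.

**Surrogate objectives.** Optimizing submodular bounds on a non-submodular influence function is the sandwich strategy of Lu, Chen and Lakshmanan [13]. Computable bounds on individual influence appear in [12, 19]. Our first surrogate iterates the classical final-size equation of epidemics [11]. Its submodularity follows from the composition principle behind deep submodular functions [5]. Our second surrogate is a weighted Katz score [9], which we analyze with fractional linear bounds, a device from branching processes [1]. The number $c_t$ is the probability that a critical Poisson branching process survives $t$ generations, and $c_t\sim2/t$ is Kolmogorov's estimate [2]. Our contributions are the comparisons of these surrogates with CGD and the matching hardness.

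## 3. COARSE-GRAINED GROUP DIFFUSION (CGD)

### 3.1 Modeling

We recall the model of [6, Section 4]. The graph $G_{ind}=(V_{ind},E_{ind})$ has $n$ individuals and nonnegative weights $w_{ij}$, with total incoming weight at most $1$ at each individual. There is a set $M$ of $m$ groups. Group $B$ has size $N_B$, and each individual belongs to at most $d$ groups. The influence of $A$ on $B\ne A$ and the cohesion of $B$ are
$$w_{AB}=\frac{|A\cap B|+\sum_{i\in A-B,\ j\in B-A}w_{ij}}{N_B},\qquad \rho_B=\frac{\sum_{i,j\in B}w_{ij}}{\sum_{i\in V_{ind},\ j\in B}w_{ij}}.$$
We set $\rho_B=0$ if its denominator vanishes, and we assume $p\rho_B<1$. The pairs with $w_{AB}>0$ form $E_{group}$.

Let $C$ be the total budget, $\chi$ the cost of convincing one person, and $\beta_B$ the escalation factor of $B$. The *initial fractions* and *transmission coefficients* are
$$\alpha_B=\min\Big\{1,\frac{\beta_BC}{l\chi N_B(1-p\rho_B)}\Big\},\qquad a_{AB}=\frac{p\,w_{AB}}{1-p\rho_B},\qquad a_{BB}=0.$$
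Put $a=\max a_{AB}$. Since $w_{AB},\rho_B\le1$, we have $a\le p/(1-p)$.

For a seed set $S\subseteq M$, let $\sigma_B=\alpha_B$ if $B\in S$, and $\sigma_B=0$ otherwise. The progress fractions start at $\lambda^{-1}=0$ and $\lambda^0=\sigma$. The newly activated fraction of $A$ is $\delta_A^i=\lambda_A^i-\lambda_A^{i-1}$. In iteration $i+1$, every group $A$ acts on every other group $B$ by
$$\lambda_B\leftarrow\min\{1,\ \lambda_B+a_{AB}\delta_A^i(1-\lambda_B)\}.$$
This is Equation 3 of [6], applied once for each sender. We read its first factor as the newly activated fraction of $A$, as the text introducing that equation prescribes. The order of senders within an iteration does not matter, because
$$1-\lambda_B^{i+1}=(1-\lambda_B^i)\prod_A(1-a_{AB}\delta_A^i)_+,\tag{1}$$
where $z_+=\max\{z,0\}$. The pseudocode in [6] lets one group send at a time. Our theorems concern (1), and Remark 1 discusses other schedules.

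The final influence is
$$F(S)=\Phi(\lambda^t),\qquad \Phi(z)=\sum_{v\in V_{ind}}\Big(1-\prod_{B\ni v}(1-z_B)\Big).$$
Expanding the products gives the inclusion–exclusion formula of [6].

We will use two elementary facts. First, iterate (1) and apply $(1-\sum z_j)_+\le\prod(1-z_j)_+\le e^{-\sum z_j}$, valid for $z_j\ge0$. This gives
$$(1-\sigma_B)\prod_A(1-a_{AB}\lambda_A^i)_+\ \le\ 1-\lambda_B^{i+1}\ \le\ (1-\sigma_B)e^{-\sum_Aa_{AB}\lambda_A^i}.\tag{2}$$
Second, the inequalities $1/z\le\coth z\le1/z+z/3$ give
$$\frac1z+\frac12\le\frac1{1-e^{-z}}\le\frac1z+\frac12+\frac z{12}\qquad(z>0).\tag{3}$$
Applying (3) to $z=c_i$ and summing shows that $1/c_t=t/2+O(\log t)$.

### 3.2 The Most Influential Groups on CGD

**Problem 1.** Given a network, its groups and the parameters above, find $S\subseteq M$ with $|S|=l$ that maximizes $F(S)$.

We write $S^*$ for an optimal set.

**Theorem 1.** *Let $\varepsilon>0$.*

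*(I) For every sufficiently large fixed $t$, it is NP-hard to approximate Problem 1 within $(1+\varepsilon)(1-1/e)c_t$.*

*(II) For every fixed rational $a<1$ sufficiently close to $1$, and every fixed $t$ sufficiently large in terms of $a$ and $\varepsilon$, it is NP-hard to approximate Problem 1 within $(1+\varepsilon)(1-1/e)(1-a)$ on inputs with largest coefficient $a$.*

*Both statements hold for inputs with $p=1$, $d=2$ and group-specific escalation factors.*

The idea is to magnify Example 1. Adoption travels well along a long line of groups if it enters in one iteration, and poorly if it enters gradually. We attach such a line to each element of a coverage instance. A small control network makes the adoption enter gradually whenever many elements are uncovered.

#### 3.2.1 Circuits and lines

A *circuit* is a directed acyclic graph without parallel arcs, with rational coefficients in $(0,a]$. Its sources have initial fraction $1$, and all other nodes have initial fraction $0$. It evolves by (1). Its *value* on a seed set is the sum of $\lambda_B^t$ over designated output nodes. Section 3.2.3 converts circuits into social networks.

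We call a nonzero increment $\delta_B^i$ a *pulse*. A node *carries $(x,y)$ at time $T$* if $\lambda_B^{T-1}=x$, $\delta_B^T=y$, and it has no later pulse.

We treat the two parts of the theorem together, using a large parameter $h$:

- In regime I, set $a=1$, $t=h$ and $\gamma=\nu=1$.
- In regime II, set $a=1-1/h$, $\gamma=K-1$ and $\nu=c_K$, for a fixed integer $K\ge2$.

Asymptotic notation refers to $h\to\infty$ with $K$ fixed. It is uniform over coverage instances and seed sets. Put $r=\lceil h^{0.9}\rceil$, so that $a^{O(r)}=1-o(1)$.

A *line* has layers $0,\dots,J$ of sizes $D_0,\dots,D_J$, with $D_0=D_J=1$. Each node in layer $j+1$ has an arc of coefficient $a$ from every node in layer $j$, and no other incoming arc. The line is a *path* if every $D_j=1$. Let $G_j=a^jD_0\cdots D_{j-1}$.

Nodes in one layer evolve identically. Let $\delta_j(i)$ be their increment in iteration $i+j$. If layer $0$ carries $(x_0,y_0)$ at time $T$, then layer $j$ carries a pair $(x_j,y_j)$ at time $T+j$. By (1),
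$$1-x_{j+1}=\prod_{i<T}(1-a\delta_j(i))^{D_j},\qquad y_{j+1}=(1-x_{j+1})\big(1-(1-ay_j)^{D_j}\big).\tag{4}$$
Also $\delta_{j+1}(i)\le aD_j\delta_j(i)$. Hence $\delta_j(i)\le G_j\delta_0(i)$, and $x_j/G_j$ is nonincreasing in $j$.

We next define the *long line*. In regime I it is a path with $J=h-4r-7$. In regime II, let $J_0$ be the least integer with $Ka^{J_0}\le1$, and put $J=KJ_0$. Let $D_j=K$ when $j\equiv-1\pmod{J_0}$, and $D_j=1$ otherwise.

In regime II we have $a<Ka^{J_0}\le1$ and $G_{kJ_0+i}=(Ka^{J_0})^ka^i$ for $0\le i<J_0$. Therefore $\sum_{j=1}^JG_j\ge Ka^K(a-1/K)h$. In both regimes,
$$J=O(h),\qquad G_j\le1,\qquad\sum_{j=1}^JG_j\ge(1-o(1))\gamma h.\tag{5}$$

**Lemma 1.** *The long line has the following properties.*

*(a) If $x_0=o(1/h)$ and $y_0=1-o(1)$, then $y_J\ge\nu-o(1)$.*

*(b) If $x_0=\Theta(h^{-0.4})$ and every pulse of layer $0$ before time $T$ is at most $\zeta=O(h^{-1.3})$, then $x_J+y_J\le(2+o(1))/(\gamma h)$.*

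**Proof.** (a) The map $\varphi_j(y)=1-(1-ay)^{D_j}$ is increasing and concave, and it vanishes at $0$. Thus $\varphi_j(cy)\ge c\varphi_j(y)$ for $c\in[0,1]$. Since $x_j\le x_0$, (4) gives
$$y_J\ge(1-x_0)^Jy_0\cdot(\varphi_{J-1}\circ\dots\circ\varphi_0)(1).$$
The factor $(1-x_0)^Jy_0$ is $1-o(1)$. In regime I, the composition is the identity. In regime II, each of the $K$ blocks of $J_0$ steps maps $y$ to
$$1-(1-a^{J_0}y)^K\ge1-e^{-ay}\ge a(1-e^{-y}).$$
By concavity, the composition at $1$ is at least $a^Kc_K=\nu-o(1)$.

(b) Put $X_j=x_j/G_j$ and $Y_j=y_j/G_j$. By (4), $1-x_{j+1}$ is a product of factors $1-q$. The numbers $q$ sum to $z=G_{j+1}X_j$, and each is at most $G_{j+1}\zeta$. The third Bonferroni inequality gives
$$x_{j+1}\le z-\frac{z^2-zG_{j+1}\zeta}2+\frac{z^3}6.$$
Dividing by $G_{j+1}\le1$, we obtain
$$X_{j+1}\le X_j\Big[1-\frac{G_{j+1}X_j}2\Big(1-\frac\zeta{X_j}-\frac{X_j}3\Big)\Big].$$

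Suppose $X_J\ge1/(\gamma h)$. Then $1/(\gamma h)\le X_j\le x_0$ for all $j$, so the inner parenthesis is $1-o(1)$ uniformly in $j$. It follows that
$$1/X_{j+1}\ge1/X_j+(1-o(1))G_{j+1}/2.$$
Summing and using (5) gives $X_J\le(2+o(1))/(\gamma h)$. This bound also holds if $X_J<1/(\gamma h)$.

It remains to bound $Y_J$. We have $1-x_{j+1}\le e^{-z}$, so $Y_{j+1}\le e^{-z}Y_j$. We also have $x_{j+1}\ge1-e^{-z}\ge ze^{-z/2}$, so $X_{j+1}\ge e^{-z/2}X_j$. Thus $Y_j/X_j^2$ is nonincreasing, and
$$Y_J\le(X_J/x_0)^2=O(h^{-1.2}).$$
Since $G_J\le1$, the claim follows. ∎

#### 3.2.2 The control network

A *gate of strength $s$* is a path of $r$ nodes whose first node has two incoming arcs. One has coefficient $s$ and comes from an *input* node carrying $(x,y)$ at time $T$. The other has coefficient $1/2$ and comes from a *switch* node carrying $(0,\omega)$ at time $T+1$. The last node of the gate then carries a pair $(x',y')$ at time $T+r+1$. A large input suppresses the pulse from the switch, as the next lemma shows.

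**Lemma 2.** *We have $x'\le s(x+y)\le s$. If $\omega=0$, then $y'=0$. If $\omega=1-o(1)$, $s=o(1)$ and $rsx=o(1)$, then*
$$y'=(\tfrac12+o(1))\exp\big(-(1+o(1))rsy\big).$$

**Proof.** Let node $j$ of the gate carry $(x_j,y_j)$, for $0\le j<r$. Then $x_j\le s(x+y)$, and (4) gives
$$y'=\frac\omega2a^{r-1}\prod_{j=0}^{r-1}(1-x_j).$$
This proves the first two claims. It also shows that the product is at least $(1-s(x+y))^r$, which gives the required lower bound on $y'$.

For the upper bound, follow the pulse caused by $y$. Each node has progress at most $sx$ before this pulse reaches it. Therefore
$$x_j\ge sy\,a^j(1-sx)^{j+1}\ge sy\,a^r(1-rsx).$$
The product is consequently at most $\exp(-(1-o(1))rsy)$. ∎

**Lemma 3.** *Let $0<\eta\le0.007$ and $t\ge4r+7+J$. For fixed large $h$, a coverage instance can be converted in polynomial time into a circuit with the following properties. In the YES case, some $l$ sources give value at least $(\nu-o(1))|U|$. In the NO case, every set of at most $l$ sources gives value at most*
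$$(1-1/e+\eta)\frac{2+o(1)}{\gamma h}|U|.$$

**Proof.** Create a source for each set and a node $B_u$ for each element $u$. Add an arc of coefficient $a$ from each set to each of its elements. Start a path of $4r+5$ arcs at $B_u$. Its nodes serve as switches for $u$ at times $1,\dots,4r+6$. They have $\omega=0$ if $u$ is uncovered, and $\omega\ge a^{4r+6}=1-o(1)$ if $u$ is covered.

Add one node $P$ with an arc of coefficient $1/(4|U|)$ from every $B_u$. It carries $(0,y)$ at time $2$. Under a full cover, $y\ge1-e^{-a/4}\ge0.22$. In the NO case, $y\le(1-1/e+\eta)/4\le0.16$.

For each element $u$, add the following structure, using the switches of $u$.

1. Three gates are placed in series, and the first has input $P$. The first has strength $s_1=\lceil\ln h\rceil/r$. The other two have strength $s_2=\lceil h^{0.19}\rceil/r$.
2. The path of the third gate is extended by $r$ nodes, called *taps*. The last tap has no pulse after time $4r+5$.
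3. A long line is added. Its first node has an arc of coefficient $\xi=1/\lceil h^{1.3}\rceil$ from every tap, and an arc of coefficient $a$ from the switch at time $4r+6$. Its last node is an output.

Let the first node of the long line carry $(x_0,y_0)$ at time $4r+7$. Then $y_0=a\omega(1-x_0)$, and the output has progress $x_J+y_J$ at time $t$.

The condition $rsx=o(1)$ holds at all three gates. Indeed, $x=0$ at the first gate, and both $rs_2s_1$ and $rs_2^2$ are $o(1)$. For a covered element, Lemma 2 now gives the following values of $y'$.

| | Gate 1 | Gate 2 | Gate 3 |
|---|---|---|---|
| Full cover | $\le h^{-0.21}$ | $\frac12+o(1)$ | $\le\exp(-h^{0.01})$ |
| NO case | $\ge h^{-0.17}$ | $\le\exp(-h^{0.01})$ | $\frac12+o(1)$ |

*Full cover.* Every tap has total progress at most $2s_2$. Hence $x_0\le2r\xi s_2=O(h^{-1.11})$ and $y_0=1-o(1)$. By Lemma 1(a), every output is at least $\nu-o(1)$.

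*NO case, $u$ uncovered.* Every tap has total progress at most $s_2$, and $y_0=0$. The output is at most $x_0=o(1/h)$.

*NO case, $u$ covered.* The third gate has $x'\le2s_2^2$. The last pulse of each tap is therefore at least
$$(\tfrac12-o(1))a^r(1-2s_2^2)^r\ge\tfrac13.$$
By (2), $1-e^{-r\xi/3}\le x_0\le r\xi$, so $x_0=\Theta(h^{-0.4})$.

Node $P$ has one pulse, and each gate appends one pulse directly after those of its input. Thus the pulses of a tap lie in four consecutive iterations. This window shifts by one from each tap to the next, so at most four taps have a pulse in any iteration. Every pulse contributing to $x_0$ is therefore at most $4\xi$. Lemma 1(b) bounds the output by $(2+o(1))/(\gamma h)$.

Summing over the elements proves the lemma. ∎

#### 3.2.3 From circuits to social networks

**Proof of Theorem 1.** Take the circuit of Lemma 3, with $m$ nodes. Let $\operatorname{dep}(B)$ be the length of a longest path ending at $B$. This is at most $t$. Let $Q$ be a common denominator of the coefficients. For fixed $h$, we can take $Q=O(|U|)$. For a large integer $Z$, put
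$$f_B=QZ^{t+1-\operatorname{dep}(B)},\qquad N=(m+2)QZ^{t+1}.$$

Each node becomes a group. For every arc $(A,B)$ of coefficient $b$, create $bf_B$ individuals who belong to exactly $A$ and $B$. Add private members until each output group has size $ZN$ and each other group has size $N$. Every group has at least two private members, and $d=2$.

In each group $B$, add an edge of weight $1-f_B/N_B$ from one private member to another. Give the latter a second incoming edge, of weight $f_B/N_B$, from an individual who belongs to no group. These edges contribute to no $w_{AB}$, and they give $N_B(1-\rho_B)=f_B$.

Set $p=1$ and $C=l\chi$. Let $\beta_B=f_B$ for sources and $\beta_B=1$ otherwise. The resulting network has these properties:

- An arc $(A,B)$ of coefficient $b$ yields $a_{AB}=b$ and $a_{BA}=bf_B/f_A\le1/Z$.
- All other coefficients are zero.
- Sources have $\alpha_B=1$, and all other groups have $\alpha_B\le1/Z$.

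Thus the largest coefficient is $a$, and every coefficient and initial fraction is within $1/Z$ of its value in the circuit.

Compare the network seeded by any set $S$ with the circuit seeded by the sources in $S$. Let $\Delta_i$ be the largest difference in progress through iteration $i$. All factors in (1) lie in $[0,1]$, so
$$\Delta_0\le1/Z,\qquad\Delta_{i+1}\le\Delta_i+m(2\Delta_i+1/Z).$$
Hence $\Delta_t\le(3m+1)^t/Z$.

Each output group has at least $(Z-1)N$ private members, and at most $mN$ other individuals belong to any group. Therefore $F(S)/(ZN)$ differs from the value of the circuit by at most $m((3m+1)^t+2)/Z$. Choose $Z$ to make this at most $h^{-2}$. Since $h$ and $t$ are fixed, the network has polynomial size.

By Lemma 3, the ratio of the NO bound to the YES bound is
$$(1-1/e+\eta)\frac{2+o(1)}{\gamma\nu h}.$$
In regime I, $2/(\gamma\nu h)=2/t=(1+o(1))c_t$. In regime II, it equals $(1-a)\cdot2/((K-1)c_K)$, and $(K-1)c_K\to2$ as $K\to\infty$. Choose $\eta$ small, then $K$ large, then $h$ large. Feige's theorem gives both claims. ∎

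## 4. SMOOTHED GROUP DIFFUSION

The reduction exploits the difference between sudden and gradual adoption. We now show that this difference is never larger, asymptotically, than in that construction. This yields a matching algorithm.

### 4.1 Modeling

Suppose each group passed on its adopters in infinitesimal portions. The second inequality in (2) would then be an equality. Accordingly, define
$$\mu^0=\sigma,\qquad1-\mu_B^{i+1}=(1-\sigma_B)\exp\Big(-\sum_Aa_{AB}\mu_A^i\Big),\qquad L(S)=\Phi(\mu^t).\tag{6}$$
We use $L$ only to select groups. All guarantees refer to the CGD objective $F$.

### 4.2 The Most Influential Groups on Arbitrary Networks

**Theorem 2.** *The function $L$ is monotone and submodular, and $L(\emptyset)=0$. For every input and every seed set $S$,*
$$\max\{1-a,c_t\}\,F(S)\le L(S)\le F(S).$$

**Proof.** *Submodularity.* Let $\mathcal C$ be the class of nonincreasing supermodular functions $2^M\to[0,1]$. For $q,q'\in\mathcal C$ and $g\notin S$, write $S'=S\cup\{g\}$. Then
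$$(qq')(S)-(qq')(S')=[q(S)-q(S')]\,q'(S)+q(S')\,[q'(S)-q'(S')].$$
All four factors on the right are nonnegative and nonincreasing in $S$. Thus $\mathcal C$ is closed under products. It is also closed under convex combinations and limits. For $b\ge0$, it therefore contains
$$e^{-b(1-q)}=\sum_{j\ge0}e^{-b}b^jq^j/j!.$$
Since $1-\sigma_B\in\mathcal C$, induction gives $1-\mu_B^i\in\mathcal C$. Each product in $\Phi(\mu^t)$ is then in $\mathcal C$, so $L$ is monotone and submodular. Clearly $L(\emptyset)=0$.

*The upper bound.* The second inequality in (2) and induction give $\mu^i\le\lambda^i$. Since $\Phi$ is nondecreasing, $L\le F$.

*The factor $c_t$.* We show by induction that $\mu^i\ge c_i\lambda^i$. This is clear for $i=0$. Put $z=\sum_Aa_{AB}\lambda_A^i$. By (2),
$$\lambda_B^{i+1}\le\sigma_B+(1-\sigma_B)\min\{1,z\}.$$
Concavity gives $1-e^{-c_iz}\ge c_{i+1}\min\{1,z\}$. Hence
$$\mu_B^{i+1}\ge\sigma_B+(1-\sigma_B)(1-e^{-c_iz})\ge c_{i+1}\lambda_B^{i+1}.$$
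The function $c\mapsto\Phi(c\lambda^t)$ is concave on $[0,1]$ and vanishes at $0$. Therefore $L\ge c_tF$.

*The factor $1-a$.* Assume $a<1$ and put $c=1-a$. For $0\le b\le a$ and $0\le z\le1$, we claim that
$$b\big(1-(1-z)^c\big)\ge-c\ln(1-bz).\tag{7}$$
Both sides vanish at $z=0$. For $z<1$, their derivatives are $bc/(1-z)^a$ and $bc/(1-bz)$. Bernoulli's inequality gives $(1-z)^a\le1-az\le1-bz$, which proves (7).

We now prove the invariant
$$1-\mu_B^i\le(1-\lambda_B^i)^c,\tag{8}$$
whose exponent does not deteriorate with $i$. It holds for $i=0$. If it holds for $i$, then (6), (7) and (2) give
$$\begin{aligned}
1-\mu_B^{i+1}&\le(1-\sigma_B)\prod_A\exp\Big(-a_{AB}\big(1-(1-\lambda_A^i)^c\big)\Big)\\
&\le(1-\sigma_B)^c\prod_A(1-a_{AB}\lambda_A^i)^c\\
&\le(1-\lambda_B^{i+1})^c.
\end{aligned}$$

For an individual $v$, put $q=\prod_{B\ni v}(1-\lambda_B^t)$. This individual contributes $1-q$ to $F$. By (8), its contribution to $L$ is at least $1-q^c\ge c(1-q)$. Summing over $v$ gives $L\ge(1-a)F$. ∎

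**topsmooth: greedy selection on the smoothed model.** Start with $S=\emptyset$. In each of $l$ steps, add a group $g\notin S$ that maximizes $L(S\cup\{g\})$, computed by (6).

**Corollary 1.** *On every input, topsmooth approximates Problem 1 within $(1-1/e)\max\{1-a,c_t\}$.*

**Proof.** By Theorem 2 and the greedy guarantee [14],
$$F(S)\ge L(S)\ge(1-1/e)L(S^*)\ge(1-1/e)\max\{1-a,c_t\}F(S^*).\qquad∎$$

In run time bounds we treat $d$ as a constant, as [6] does. We count arithmetic operations and exponentials at unit cost.

**Theorem 3.** *The run time of topsmooth is $O\big(|E_{ind}|+ml\,(t(m+|E_{group}|)+n)\big)$.*

**Proof.** Each individual and each edge contributes to at most $d^2$ pairs of groups. After radix sorting these contributions by pair, all coefficients are obtained in $O(n+|E_{ind}|)$ time. The algorithm evaluates $L$ at most $ml$ times. Each evaluation makes $t$ passes over the group graph and one pass over the individuals. ∎

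**Remark 1 (other schedules).** Suppose groups send one at a time, and every gain is eventually sent exactly once to each neighbor. Write $F^\infty$ and $L^\infty$ for the limiting values. Then $(1-a)F^\infty\le L^\infty\le F^\infty$ still holds.

Indeed, (2) remains valid with $\lambda_A^i$ replaced by the amount that $A$ has sent so far. In the limit, its second inequality gives $\mu^i\le\lambda^\infty$ by induction on $i$. Its first inequality gives (8), with the fixed point $\mu^\infty$ in place of $\mu^i$, by induction on the sending steps.

Letting the group with the largest unsent gain send first does not restore submodularity. Take a path $g_0\to g_1\to g_2\to g_3$ with coefficients $\varepsilon,1,1$, where $g_3$ is very large. Give $g_0,g_1,g_2$ initial fractions $1$, $1/2$ and $1/2+\varepsilon^2$. On its own, $g_0$ gives $g_3$ progress $\varepsilon$. When added to $\{g_1,g_2\}$, it makes $g_1$ send before $g_2$. This raises the progress of $g_3$ from $5/8+O(\varepsilon)$ to $3/4+O(\varepsilon)$.

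## 5. LINEARIZED GROUP DIFFUSION

When influence decays from group to group, we can obtain a better ratio without simulating any candidate seed set.

### 5.1 Modeling

Call a network *$\kappa$-subcritical*, for $0<\kappa<1$, if $\sum_Aa_{AB}\le\kappa$ for every group $B$.

Disjoint groups are $p$-subcritical whenever $0<p<1$. To see this, note that the total weight entering members of $B$ is at most $N_B$, and a fraction $\rho_B$ of it is internal. Hence $\sum_{A\ne B}w_{AB}\le1-\rho_B$, and
$$\sum_Aa_{AB}\le\frac{p(1-\rho_B)}{1-p\rho_B}\le p.$$

Define the linearized process by
$$k^{-1}=0,\qquad k_B^{i+1}=\sigma_B+\sum_Aa_{AB}k_A^i,\qquad W(S)=\sum_BN_Bk_B^t.$$
Let $\alpha\le1$ be an upper bound on all initial fractions, and put
$$\tau=\frac\kappa{1-\kappa},\quad\theta=\frac12+\frac\kappa{12},\quad b=\theta\tau,\quad R=1+\alpha(b+\tau)+\alpha(2-\alpha)b\tau.$$

### 5.2 The Most Influential Groups on Subcritical Networks

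**Theorem 4.** *On a $\kappa$-subcritical network, for every $t$ and every seed set $S$,*
$$\frac{W(S)}{R+(d-1)\alpha(1+\tau)}\le F(S)\le W(S).$$

**Proof.** By (2), $\lambda_B^{i+1}\le\sigma_B+\sum_Aa_{AB}\lambda_A^i$. Thus $\lambda^i\le k^i$, and $F\le\sum_BN_B\lambda_B^t\le W$.

For the lower bound, induction gives $k_B^i\le\alpha/(1-\kappa)=\alpha(1+\tau)$. Define
$$\psi(z)=\frac z{R-bz}\qquad\text{for }0\le z\le\alpha(1+\tau).$$
We will use the identities
$$\begin{aligned}
R-b\alpha(1+\tau)&=1+\alpha\tau\big(1+(1-\alpha)b\big),\\
R-(b+1)\alpha\tau&=1+\alpha b\big(1+(1-\alpha)\tau\big).
\end{aligned}$$
Both quantities are positive. In particular, $\psi$ is increasing and convex, with $\psi(0)=0$. Their product is at least
$$1+\alpha(b+\tau)+2\alpha(1-\alpha)b\tau+\alpha^2b\tau=R.$$
For $0\le s\le\alpha$ and $0\le y\le\alpha\tau$, it follows that $(R-b(s+y))(R-(b+1)y)\ge R$. Therefore
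$$\psi(s+y)-\psi(y)=\frac{sR}{(R-b(s+y))(R-by)}\le s\big(1-\psi(y)\big).\tag{9}$$

We claim that $\mu_B^i\ge\psi(k_B^i)$. Set $\mu^{-1}=0$, which is consistent with (6), so that the claim holds for $i=-1$. Assume it holds for $i$, and let $y=\sum_Aa_{AB}k_A^i\le\alpha\tau$. Apply Jensen's inequality with weights $a_{AB}/\kappa$, placing any remaining weight at $0$. This gives
$$\kappa\ge\sum_Aa_{AB}\mu_A^i\ge\kappa\psi(y/\kappa)=\frac y{R-by/\kappa}=:z.$$
By (3) and the identity $b/\kappa=b+\theta$,
$$1-e^{-z}\ge\frac z{1+\theta z}=\frac y{R-by}=\psi(y).$$
Using (6) and then (9), we obtain
$$\mu_B^{i+1}\ge\sigma_B+(1-\sigma_B)\psi(y)\ge\psi(\sigma_B+y)=\psi(k_B^{i+1}).$$
This proves the claim. In particular, $\lambda^t\ge\mu^t\ge k^t/R$.

It remains to account for overlap. Consider at most $d$ independent events with probabilities $z_j\le\bar z$. Conditioning on the first event in the list that occurs gives
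$$\sum_jz_j\le\big(1+(d-1)\bar z\big)\Big(1-\prod_j(1-z_j)\Big).$$
Apply this to each individual, with probabilities $k_B^t/R$ for its groups and $\bar z=\alpha(1+\tau)/R$. Summing over individuals yields
$$F\ge\Phi(k^t/R)\ge\frac{W/R}{1+(d-1)\bar z},$$
as required. ∎

**toplin: ranking groups in $t$ passes.** Set $q_A^0=N_A$ and compute
$$q_A^{i+1}=N_A+\sum_Ba_{AB}q_B^i\qquad(0\le i<t).$$
Return the $l$ groups with the largest scores $\alpha_Aq_A^t$.

**Corollary 2.** *On a $\kappa$-subcritical network, toplin approximates Problem 1 within*
$$\frac1{R+(d-1)\alpha(1+\tau)}\ \ge\ 1-O\Big(\frac{d\alpha}{(1-\kappa)^2}\Big).$$
*For disjoint groups, $0<p<1$ and arbitrary initial fractions, its ratio is at least $(1-p)^2/(1-p/2+p^2/12)$. For $p\le1/4$, this is at least $108/169>1-1/e$.*

**Proof.** Expanding the two linear recursions gives $W(S)=\sum_{A\in S}\alpha_Aq_A^t$. Thus the returned set satisfies $W(S)\ge W(S^*)\ge F(S^*)$, and Theorem 4 gives the first claim.

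For disjoint groups, take $d=1$, $\alpha=1$ and $\kappa=p$. Then
$$R=(1+\tau)(1+b)=\frac{1-p/2+p^2/12}{(1-p)^2}.$$
This increases with $p$ and equals $169/108$ at $p=1/4$. ∎

**Theorem 5.** *The run time of toplin is $O\big(n+|E_{ind}|+t(m+|E_{group}|)\big)$.*

**Proof.** The coefficients are computed as in Theorem 3. Each of the $t$ passes takes $O(m+|E_{group}|)$ time. The $l$ largest scores are selected in $O(m)$ time [4]. ∎

The bound given for *topcgd* in [6] is $O(|E_{ind}|+ltm^2+lmn)$. Since $|E_{group}|\le m^2$, Theorem 5 saves a factor of at least $l$ in the second term and a factor of $lm$ in the third.

## 6. CONCLUSION AND FUTURE WORK

Final influence in CGD is not submodular, but it lies within a factor $\max\{1-a,c_t\}$ of a submodular function. Greedy selection on that function is asymptotically optimal as $a\to1$ and as $t\to\infty$, unless P = NP. For disjoint groups with $p\le1/4$, a single ranking of the groups exceeds $1-1/e$.

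We have not determined the exact threshold for a fixed intermediate value of $a$, or for small $t$. Our hard instances also use overlapping groups and $p=1$. It would be interesting to find the largest $p$ for which $1-1/e$ can be exceeded on disjoint groups.
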